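# On the Empirical Determination of Overfit for Dependent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When sample averages do not converge uniformly over a class of functions, their largest deviation tends to a constant $\eta$, which Nobel and Dembo estimated within a factor of two by cross-validation. We determine what the data can reveal about this overfit, for countable classes with values in $[0,1]$. Along any absolutely regular process, the set of expectations and segment averages converges almost surely to a union of cubes. For every class, an upper confidence bound for $\eta$ that is valid under a given mixing rate also bounds the cross-validation limit, at each process with joint densities. For the coordinate functions on an infinite product, the factor two cannot be reduced and the consistency of empirical risk minimization cannot be tested, even with i.i.d. data. For the same class, uniform convergence cannot be tested under exponential $\rho$-mixing. Under ergodicity alone, it cannot be tested for any class for which it can fail.

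Key Words: uniform convergence, cross-validation, empirical risk minimization, absolutely regular processes, symmetrization, consistent tests.

AMS subject classification: 60F15, 60G10, 62G15, 68Q32

## 1 Introduction

Let $X_0,X_1,\ldots$ be a stationary ergodic sequence with marginal $P$, and let $\mathcal F$ be a countable class of loss functions with values in $[0,1]$. For each $f\in\mathcal F$, the average $A_nf$ over the first $n$ observations tends to the expectation $Pf$. A function selected after the data have been seen carries no such guarantee. The usual safeguard is to control

$$\Delta_n=\sup_{\mathcal F}|A_nf-Pf|.$$

This quantity converges almost surely to a constant $\eta$, the *asymptotic overfit*, and the class is uniformly convergent when $\eta=0$.

Since $P$ is unknown, $\Delta_n$ is not observable. Nobel and Dembo (1990) replaced $Pf$ by the average $A_n'f$ over the next $n$ observations. They showed that, for absolutely regular processes,

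$$\hat\eta_n=\sup_{\mathcal F}|A_nf-A_n'f|$$

converges in probability to a constant $\hat\eta$ with $\eta\le\hat\eta\le2\eta$. They expected that $\eta$ itself could not in general be recovered from the data, but gave no proof. We ask how much their estimator loses, whether another statistic can do better, and whether absolute regularity is needed.

An example shows the difficulty. Suppose that infinitely many classification rules err independently, each with probability $p\in(0,1)$. Every pattern of errors on a finite sample is then made by some rule. Hence $\hat\eta=1$ for all $p$, whereas $\eta=\max(p,1-p)$. Here cross-validation discards information, because $p$ can be read off from a single rule. The question is whether such information can always be extracted.

Section 2 fixes notation and states the known results that we use. In Section 3 we find the limiting shape of the overfit along an absolutely regular process (Theorem 1). It is described by a nonrandom set of triples $\ell\le v\le u$. For each triple, functions with expectation near $v$ attain any prescribed averages in $[\ell,u]$ on consecutive long segments of the sample. This gives formulas for $\eta$ and $\hat\eta$, almost sure convergence of $\hat\eta_n$, and the exact set of limiting risks of empirical risk minimization.

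Our main result is in Section 4. For every class, any confidence statement about the limiting pairs (sample average, expectation) that is valid under a prescribed mixing rate is equally valid for the pairs (sample average, holdout average). This holds at each process in the model that has joint densities (Theorem 2). At these processes $\hat\eta$ is therefore the smallest upper bound on $\eta$ that can be certified.

Section 5 concerns estimators that need only converge, at no uniform rate. For the coordinate functions on an infinite product, Theorem 3 identifies the features of the limit that can be estimated. In particular, the factor two cannot be reduced, even for independent observations. The one-sided overfit, which governs empirical risk minimization, cannot be estimated within any factor.

In the last section we drop absolute regularity. For the coordinate class, uniform convergence cannot be tested along reversible Markov chains with a known spectral gap (Theorem 4). Along general ergodic processes it cannot be tested for any class for which it can fail (Theorem 5).

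Comparison with a second sample goes back to Vapnik and Chervonenkis (1971). It underlies the data-dependent penalties of Koltchinskii (2001) and of Bartlett, Boucheron and Lugosi (2002). For i.i.d. data, Vapnik and Chervonenkis (1981) and Talagrand (1987) showed that failure of uniform convergence forces the class to shatter samples from a set of positive measure. The i.i.d. case of Theorem 1 is close to these results in spirit.

The nearest negative results are those of Gastpar, Nachum, Shafer and Weinberger (2023). They concern bounds on the risk of a learned rule that must be tight at a fixed sample size, over many distributions at once. Our Theorems 3 to 5 allow the class and the process to stay fixed while the sample grows without bound. Category arguments in testing are familiar from Le Cam and Schwartz (1960) and Dembo and Peres (1994). Other borrowed devices are credited where they are used.

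## 2 The Estimator of Nobel and Dembo and Some Known Tools

Throughout, the observations take values in a standard Borel space $\mathcal X$, and $\mathcal F=\{f_1,f_2,\ldots\}$ consists of measurable functions from $\mathcal X$ to $[0,1]$. We write $\mathbb P$ for the law of a two-sided stationary process, $P$ for its marginal, and $\mathbb P_0$ for the i.i.d. process with the same marginal. Quantities attached to the i.i.d. process with marginal $Q$ are written $\eta(Q)$, $\hat\eta(Q)$, and so on.

The distance $d_{TV}$ between two laws is the supremum of their difference over events. The coefficient $\beta(k)$ is the expected distance between the law of $(X_i)_{i\ge k}$ and its conditional law given $(X_i)_{i\le0}$. The process is *absolutely regular* if $\beta(k)\to0$. Points of $\mathbb R^d$ are compared in the maximum norm, and nonempty compact sets in the associated Hausdorff metric $d_H$.

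For an ergodic process, Kingman's theorem gives (Steele 1978; Nobel and Dembo 1990)

$$\Delta_n\to\eta=\inf_nE\Delta_n\quad\text{a.s.}\tag{1}$$

In the same way, $\sup_{\mathcal F}(Pf-A_nf)^+$ tends to a constant $\eta^+\le\eta$.

An *empirical risk minimization rule* selects $\hat f_n\in\mathcal F$ from the first $n$ observations so that $A_n\hat f_n\le\inf_{\mathcal F}A_nf+\epsilon_n$, where $\epsilon_n\to0$ is a fixed positive sequence. It is *consistent* if $P\hat f_n\to\inf_{\mathcal F}Pf$ almost surely. The condition $\eta^+=0$ is the criterion of Vapnik and Chervonenkis (1991) for consistency in their strict sense.

**Theorem A (Nobel and Dembo 1990)** *Let $\mathbb P$ be absolutely regular.*

*a. If $\eta(\mathbb P_0)=0$, then $\eta(\mathbb P)=0$.*

*b. Every empirical risk minimization rule satisfies $\limsup P\hat f_n\le\inf_{\mathcal F}Pf+\eta$ almost surely.*

*c. The statistic $\hat\eta_n$ converges in probability to a constant $\hat\eta$, and $\eta\le\hat\eta\le2\eta$.*

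All three statements will follow from Theorem 1. The next result describes the classes for which there is nothing to estimate.

**Theorem B (van Handel 2013)** *If $\eta=0$ for every i.i.d. process, then $\eta=0$ for every stationary ergodic process. If $\mathcal F$ consists of indicators and $\eta>0$ for some i.i.d. process, then $\mathcal F$ contains a sequence $g_1,g_2,\ldots$ such that $x\mapsto(g_i(x))_{i\ge1}$ maps $\mathcal X$ onto $\{0,1\}^{\mathbb N}$.*

We also need two standard facts.

**Lemma A (McDiarmid 1989)** *Let $W$ be a function of $N$ independent variables that changes by at most $c$ when one variable is changed. Then $\Pr\{|W-EW|>t\}\le2\exp(-2t^2/(Nc^2))$.*

**Lemma B (Baire)** *A pointwise limit of continuous real functions on $\{0,1\}^{\mathbb N}$ has a point of continuity.*

## 3 The Shape of Overfit for Absolutely Regular Processes

Let $A_n^jf$ be the average of $f(X_i)$ over the segment $(j-1)n\le i<jn$, so that $A_n=A_n^1$ and $A_n'=A_n^2$. Define the random compact set

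$$K_n^k=\operatorname{closure}\{(Pf,A_n^1f,\ldots,A_n^kf):f\in\mathcal F\}.$$

A *profile* is a nonempty compact set $\mathcal T$ of triples $(\ell,v,u)$, with $0\le\ell\le v\le u\le1$, that is closed under moving $\ell$ and $u$ toward $v$. Put

$$\mathcal T^{[k]}=\bigcup_{(\ell,v,u)\in\mathcal T}\{v\}\times[\ell,u]^k.$$

A profile is determined by $\mathcal T^{[2]}$. Limits of profiles are profiles, and the map $\mathcal T\mapsto\mathcal T^{[k]}$ does not increase $d_H$.

**Theorem 1** *If $\mathbb P$ is absolutely regular, there is a unique profile $\mathcal T=\mathcal T(\mathbb P)$ such that $K_n^k\to\mathcal T^{[k]}$ almost surely for every $k$. Moreover, $\mathcal T(\mathbb P)\subseteq\mathcal T(\mathbb P_0)$.*

The first step is to show that what a function does on a large sample, it also does on a random part of that sample.

**Lemma 1** *Let the process be i.i.d., let $z=(v,a_1,\ldots,a_k)\in[0,1]^{k+1}$, and put $\delta=\liminf_nE\operatorname{dist}(z,K_n^k)$. Let $S_1,\ldots,S_r$ be the empirical measures of independent samples from $P$ of sizes $m_1,\ldots,m_r$. If $b_1,\ldots,b_r\in[\min a_j,\max a_j]$, then*

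$$E\inf_{\mathcal F}\max\{|Pf-v|,|S_1f-b_1|,\ldots,|S_rf-b_r|\}\le\delta+2\sum_{s=1}^rm_s^{-1/2}.$$

**Proof:** Take $n\ge\sum m_s$, and let $f$ be the first function in the class that comes within $1/n$ of attaining $\operatorname{dist}(z,K_n^k)$. Choose integers $0\le t_s\le m_s$ for which $(t_s\min a_j+(m_s-t_s)\max a_j)/m_s$ is within $1/m_s$ of $b_s$.

Form the $s$th sample from $t_s$ points of a segment with smallest $a_j$ and $m_s-t_s$ points of a segment with largest $a_j$. All points are drawn at random, without replacement. The indices are distinct and independent of the data, so the samples have the required joint law.

Given the data, $S_sf$ has variance at most $1/(4m_s)$. Its mean is within $\operatorname{dist}(z,K_n^k)+1/n+1/m_s$ of $b_s$. Take expectations, and let $n\to\infty$ along a sequence attaining $\delta$. □

The second step is a stationary form of the coupling of Berbee (1979). Given $L\ge1$, put

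$$g=\lceil\sqrt L\,\rceil,\qquad q=L+g,\qquad\epsilon_L=g/q+\beta(g).$$

Define the blocks $Y_i=(X_{iq},\ldots,X_{iq+L-1})$, and let $\bar f(Y_i)$ be the average of $f$ over the block.

**Lemma 2** *Let $\mathbb P$ be absolutely regular. On an enlarged space there are i.i.d. blocks $Y_i^*$, distributed as $Y_0$, whose segment averages $A_m^{*j}$ satisfy, for $n\ge q$ and $m=\lfloor n/q\rfloor$,*

$$\sup_{\mathcal F}|A_n^jf-A_m^{*j}\bar f|\le\frac gq+\frac{jq}n+D_m^j.\tag{2}$$

*Here $ED_m^j\le\beta(g)$, and $\limsup_mD_m^j\le\beta(g)$ almost surely.*

**Proof:** Let $U_i$ be i.i.d. uniform variables, independent of the process. Couple the conditional law of $Y_i$ given $(Y_s)_{s<i}$ maximally with its unconditional law. This defines $Y_i^*$ as a fixed measurable function of $(Y_s)_{s\le i}$ and $U_i$.

The block $Y_i^*$ is independent of $(Y_s,U_s)_{s<i}$, so the starred blocks are i.i.d. Also $\Pr\{Y_i\ne Y_i^*\}\le\beta(g)$. The sequence $(Y_i,Y_i^*)$ is stationary and ergodic, being a factor of the mixing sequence $(Y_i,U_i)$.

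Let $D_m^j$ be the fraction of indices $(j-1)m\le i<jm$ with $Y_i\ne Y_i^*$. Its almost sure bound follows from the ergodic theorem. The other two terms in (2) account for the gaps between blocks and for rounding the ends of the segment. □

**Proof of Theorem 1:** Suppose first that the process is i.i.d. Lemma 1, with $r=k$, $b_s=a_s$ and $m_s=m$, gives

$$\limsup_mE\operatorname{dist}(z,K_m^k)\le\liminf_nE\operatorname{dist}(z,K_n^k).$$

So these expectations converge. One observation changes the distance by at most $1/n$. By Lemma A and the Borel–Cantelli lemma, $\operatorname{dist}(z,K_n^k)$ converges almost surely to the same limit.

The distance functions are 1-Lipschitz in $z$, so almost surely they converge uniformly on the cube. Hence $K_n^k$ converges to a nonrandom compact set $K^k$. Define

$$\mathcal T=\{(\ell,v,u):\ell\le v\le u,\ (v,\ell,u)\in K^2\}.$$

By Lemma 1, this set is closed under moving $\ell$ and $u$ toward $v$, and $\mathcal T^{[k]}\subseteq K^k$.

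Conversely, let $(v,a_1,\ldots,a_k)\in K^k$. A function chosen to approximate this point from the first $k$ segments is independent of the next segment. Its average there is therefore close to its expectation, and so $(v,a_1,\ldots,a_k,v)\in K^{k+1}$. Let $\ell$ and $u$ be the least and greatest of $v,a_1,\ldots,a_k$. Lemma 1 gives $(v,\ell,u)\in K^2$. Thus $K^k=\mathcal T^{[k]}$, and $\mathcal T$ is a profile.

Now let $\mathbb P$ be absolutely regular. Write $\mathcal T_L$ for the profile of the class $\{\bar f\}$ along the i.i.d. blocks of Lemma 2. By (2),

$$\limsup_nd_H(K_n^k,\mathcal T_L^{[k]})\le\epsilon_L\quad\text{a.s.}$$

Along a subsequence of $L$, the sets $\mathcal T_L$ converge to a profile $\mathcal T$. Since $\epsilon_L\to0$, we get $K_n^k\to\mathcal T^{[k]}$ almost surely.

For the last assertion, fix a point of $\mathcal T_L^{[2]}$ and choose a function that approximates it on two segments of $m$ starred blocks. Select one observation uniformly and independently from each block. The selected observations are i.i.d. with law $P$. The averages of the chosen function over them differ from its block averages by $O(m^{-1/2})$ in mean. Hence $\mathcal T_L\subseteq\mathcal T(\mathbb P_0)$, and the inclusion passes to the limit. □

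Three projections of the profile will be used:

$$R=\bigcup_{\mathcal T}\,[\ell,u]\times\{v\},\qquad H=\bigcup_{\mathcal T}\,[\ell,u]^2,\qquad V=\operatorname{closure}\{Pf:f\in\mathcal F\}.$$

The *risk diagram* $R$ is the limit of the pairs $(A_nf,Pf)$. The *holdout diagram* $H$ is the limit of the observable sets $H_n=\operatorname{closure}\{(A_nf,A_n'f):f\in\mathcal F\}$. Clearly $R\subseteq H$. The following is immediate.

**Corollary 1** *If $\mathbb P$ is absolutely regular, then $\hat\eta_n\to\hat\eta$ almost surely, and*

$$\eta=\max_{\mathcal T}\max(u-v,v-\ell),\qquad\eta^+=\max_{\mathcal T}(v-\ell),\qquad\hat\eta=\max_{\mathcal T}(u-\ell).$$

So the factor two in Theorem A reflects the unknown position of $v$ inside $[\ell,u]$.

**Corollary 2** *Let $\mathbb P$ be absolutely regular. Put $\ell_*=\min_{\mathcal T}\ell$ and $V_*=\{v:(\ell_*,v)\in R\}$. For every empirical risk minimization rule, almost surely all limit points of $P\hat f_n$ lie in $V_*$. Every point of $V_*$ is the almost sure limit for some rule. Thus all such rules are consistent if and only if $V_*=\{\min V\}$.*

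**Proof:** Theorem 1 gives $A_n\hat f_n\to\ell_*$, and the first assertion follows.

By almost sure convergence, there is a nonrandom positive sequence $\epsilon_n\to0$ such that $d_H(K_n^1,\mathcal T^{[1]})<\epsilon_n/2$ eventually, almost surely. Given $v\in V_*$, select the first $\epsilon_n$-minimizer with $|Pf-v|\le\epsilon_n$. If there is none, select the first $\epsilon_n$-minimizer. Almost surely the second case occurs only finitely often. □

## 4 Optimality of Cross-Validation

Fix nonnegative numbers $\gamma_k\to0$. Let $\mathcal M$ be the family of stationary processes with $\beta(k)\le\gamma_k$ for all $k\ge1$. The choice $\gamma_k\equiv0$ gives the i.i.d. processes.

A *confidence set* is a closed subset $\mathcal C$ of the unit square, determined by $X_0,\ldots,X_{n-1}$, such that $\operatorname{dist}(z,\mathcal C)$ is measurable for every $z$. It may depend on $\mathcal F$ and $\mathcal M$ in any way.

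**Theorem 2** *Fix $\mathcal F$, $n$ and $\alpha\in(0,1)$. Suppose that*

$$\mathbb Q\{R(\mathbb Q)\subseteq\mathcal C\}\ge1-\alpha\quad\text{for every }\mathbb Q\in\mathcal M.$$

*Then*

$$\mathbb P\{H(\mathbb P)\subseteq\mathcal C\}\ge1-\alpha$$

*for every $\mathbb P\in\mathcal M$ under which $(X_0,\ldots,X_{n-1})$ has a density with respect to $P^n$. In particular, this holds for every i.i.d. process.*

We shall construct a random distribution that the first $n$ observations cannot tell from $P$, but whose expectations reproduce the holdout averages of $P$. A familiar device is to use the empirical distribution of a much larger sample (see Barber 2020). That distribution is discrete, so it has no asymptotic overfit. We therefore spread its atoms over small cells and repeat the operation infinitely often.

Given a law $Q$, a finite partition $\pi$ and an integer $N$, draw $Z_1,\ldots,Z_N$ independently from $Q$. Let $B_i$ be the cell containing $Z_i$, and put

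$$Q'=\frac1N\sum_{i=1}^NQ(\,\cdot\mid B_i).\tag{3}$$

This random law takes finitely many values. For a fixed point $z=(a,b)$ of the square, define

$$h(Q)=\operatorname{dist}(z,H(Q)),\qquad e_{m,M}(Q)=E\min_{i\le M}\max\{|A_mf_i-a|,\ |Qf_i-b|\},$$

where the sample in the second expression is i.i.d. from $Q$. By Theorem 1, whenever $m_j\to\infty$,

$$\operatorname{dist}(z,R(Q))\le\liminf_je_{m_j,M_j}(Q).\tag{4}$$

**Lemma 3** *The operation (3) has the following properties.*

*a. $EQ'=Q$, $\operatorname{Var}(Q'g)\le1/N$ for $0\le g\le1$, and $d_{TV}(E[(Q')^n],Q^n)\le n^2/N$.*

*b. $Eh(Q')\le h(Q)+N^{-1/2}$.*

*c. Let $m\ge2$ and $N=m^4$. If $M$ is large enough, and $f_1,\ldots,f_M$ vary by at most $1/m$ on each cell of $\pi$, then $Ee_{m,M}(Q')\le h(Q)+8m^{-1/2}$.*

**Proof:** A draw from $Q'$ consists of a uniform index $i$, followed by a draw from $Q(\cdot\mid B_i)$. After averaging over the $Z_i$, draws with distinct indices are independent with law $Q$. This gives the last part of a. The first two parts follow directly from (3).

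For b, take two i.i.d. segments of length $t$ from $Q$, independent of the $Z_i$. Choose $f$ from these segments to come within $1/t$ of attaining $\operatorname{dist}(z,H_t)$. Fix $m$. With probability tending to one as $t\to\infty$, every cell of positive mass contains at least $m$ points of each segment.

On that event, extract $m$ points from each segment by repeating the following step: choose a uniform index $i$, and then a uniform unused point in $B_i$. The selection uses only the cell labels of the observations. Given $Q'$, it therefore produces two independent samples from $Q'$.

For one segment, let $\tilde f(B)$ be the average of $f$ over its points in $B$. Given the segments and the $Z_i$, the extracted average of $f$ has mean $N^{-1}\sum_i\tilde f(B_i)$ and variance at most $1/m$. Given only the segments, this mean has variance at most $1/(4N)$ and expectation $\sum_BQ(B)\tilde f(B)$. The last sum differs from the segment average by $o(1)$ as $t\to\infty$.

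It follows that, for samples from $Q'$,

$$E\operatorname{dist}(z,H_m)\le h(Q)+N^{-1/2}+2m^{-1/2}.$$

Letting $m\to\infty$ proves b.

For c, consider a sample of size $m$ from $Q'$. Except with probability at most $m^2/N$, its indices are distinct, and by symmetry we may take them to be $1,\ldots,m$. Let $S_1$ be the empirical measure of $Z_1,\ldots,Z_m$, and $S_2$ that of $Z_{m+1},\ldots,Z_N$. For $i\le M$,

$$|A_mf_i-S_1f_i|\le\frac1m,\qquad|Q'f_i-S_2f_i|\le\frac1m+\frac mN.$$

For a suitable $v$, the point $(v,a,b)$ is at distance $h(Q)$ from $\mathcal T(Q)^{[2]}$. Lemma 1 then gives

$$E\inf_{\mathcal F}\max\{|S_1f-a|,|S_2f-b|\}\le h(Q)+4m^{-1/2}.$$

For large $M$, restricting the infimum to $f_1,\ldots,f_M$ raises this expectation by at most $1/m$. The required size of $M$ does not depend on $\pi$. Adding the errors proves c. □

**Proposition 1** *Let $P$ be any law, let $Z$ be a finite subset of $H(P)$, and let $n\ge1$ and $0<\epsilon<1$. There is a random law $P'$ with $EP'=P$ such that*

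$$d_{TV}(E[(P')^n],P^n)\le\epsilon\qquad\text{and}\qquad E\operatorname{dist}(z,R(P'))\le\epsilon\quad\text{for all }z\in Z.$$

**Proof:** Put $Q_0=P$, and obtain $Q_j$ from $Q_{j-1}$ by (3) with $N_j=m_j^4$. Choose

$$m_j\ge2^jn/\epsilon,\qquad m_j\ge2^j(m_i+M_i)\quad\text{for all }i<j.$$

Then choose $M_j$ and $\pi_j$ so that Lemma 3c applies to every $z\in Z$ and every possible value of $Q_{j-1}$. This can be done because there are finitely many of each.

We may take $\mathcal X$ to be a compact metric space. The laws $Q_j$ form a martingale, so almost surely they converge weakly to a law $P'$. Write $E_j$ for conditional expectation given the first $j$ steps. Then $E_j(P'g)=Q_jg$ for continuous $g$, and hence for all bounded measurable $g$.

Put $t_j=\sum_{i>j}1/N_i$. For $0\le g\le1$ and any $m$, Lemma 3a gives

$$E(P'g-Q_jg)^2\le t_j,\qquad d_{TV}(E_j[(P')^m],Q_j^m)\le m^2t_j.\tag{5}$$

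The second bound uses the lower semicontinuity of $d_{TV}$ under weak convergence. With $j=0$ and $m=n$, it yields the first assertion.

Now fix $z\in Z$. Since $h(P)=0$, Lemma 3b gives $Eh(Q_j)\le\sum_iN_i^{-1/2}\le\epsilon$ for all $j$.

In the definition of $e_{m_j,M_j}(P')$, first replace each $P'f_i$ by $Q_jf_i$. Then replace the sample from $P'$ by a sample from $Q_j$. By (5) and Lemma 3c,

$$Ee_{m_j,M_j}(P')\le Ee_{m_j,M_j}(Q_j)+M_j\sqrt{t_j}+m_j^2t_j\le\epsilon+o(1).$$

The second assertion follows from (4) and Fatou's lemma. □

**Proof of Theorem 2:** Fix a finite set $Z\subseteq H(P)$ and a number $\delta>0$. Let $G$ be the event that $\operatorname{dist}(z,\mathcal C)\le\delta$ for every $z\in Z$. Fix also a finite partition, ignoring its cells of $P$-measure zero.

Suppose that $Q$ charges exactly the same cells as $P$. Let $\mathbb P[Q]$ be the process obtained from $\mathbb P$ by replacing each $X_i$ with an independent draw from $Q(\cdot\mid B)$, where $B$ is the cell containing $X_i$. Independent randomization does not increase $\beta(k)$, so $\mathbb P[Q]\in\mathcal M$.

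Put $s(Q)=\sum_B|Q(B)-P(B)|$. For each cell $B$, prepare an i.i.d. list of draws from $Q(\cdot\mid B)$. Generate both $\mathbb P[Q]$ and an i.i.d. sequence from $Q$ by reading these lists in order. Their cell frequencies converge to $P(B)$ and $Q(B)$ respectively. Hence their empirical measures are within $s(Q)+o(1)$ in total variation, and their marginals are within $s(Q)$. Consequently

$$d_H(R(\mathbb P[Q]),R(Q))\le s(Q).\tag{6}$$

The first $n$ observations of $\mathbb P[Q]$ have a density $w_Q$ with respect to $Q^n$. On the product of cells $B_0\times\cdots\times B_{n-1}$ it equals

$$\mathbb P\{X_i\in B_i\text{ for }0\le i<n\}\Big/\prod_iQ(B_i).$$

In particular, $w_Q\to w_P$ uniformly as $s(Q)\to0$.

Apply Proposition 1 with $\max(n,2)$ in place of $n$, and let $\epsilon\to0$. The first two moments of $P'(B)$ show that $s(P')\to0$ in probability. So $\mathbb P[P']$ is defined with probability tending to one, and

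$$E\,\mathbb P[P'](G)=E\int_Gw_P\,d(P')^n+o(1)\to\mathbb P[P](G).$$

By (6), with probability tending to one every point of $Z$ is within $\delta$ of $R(\mathbb P[P'])$. When this happens, the hypothesis gives $\mathbb P[P'](G)\ge1-\alpha$. Therefore $\mathbb P[P](G)\ge1-\alpha$.

Now refine the partition along a sequence that generates the Borel sets. By martingale convergence, $w_P$ tends in $L_1(P^n)$ to the density of $(X_0,\ldots,X_{n-1})$. Thus $\mathbb P(G)\ge1-\alpha$.

Let $\delta\downarrow0$, and let $Z$ increase to a dense subset of $H(P)$. We obtain $\mathbb P\{H(P)\subseteq\mathcal C\}\ge1-\alpha$. Finally, $H(\mathbb P)\subseteq H(P)$ by Theorem 1. □

**Corollary 3** *a. Let $U$ be a statistic of $n$ observations such that $\mathbb Q\{\eta(\mathbb Q)\le U\}\ge1-\alpha$ for every $\mathbb Q\in\mathcal M$. Then $\mathbb P\{\hat\eta(\mathbb P)\le U\}\ge1-\alpha$ for every $\mathbb P$ as in Theorem 2. The conclusion is the same if $U$ is only assumed to bound $\eta^+$.*

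*b. There are numbers $\delta_n\to0$, depending only on $\alpha$ and $(\gamma_k)$, such that $\mathbb Q\{\eta(\mathbb Q)\le\hat\eta_n+\delta_n\}\ge1-\alpha$ for every $\mathbb Q\in\mathcal M$.*

**Proof:** For a, take $\mathcal C=\{(a,b):b-a\le U\}$ and use Corollary 1.

For b, apply Lemma 2 with $L=\lceil\sqrt n\,\rceil$, and mark the quantities belonging to the i.i.d. blocks with a star. By (2),

$$\eta\le\eta^*+\epsilon_L,\qquad E|\hat\eta_n-\hat\eta_m^*|\le2\epsilon_L+3q/n.$$

By (1) and Jensen's inequality, $\eta^*\le E\hat\eta_m^*$. By Lemma A, $E|\hat\eta_m^*-E\hat\eta_m^*|=O(m^{-1/2})$. Hence $E(\eta-\hat\eta_n)^+\to0$ uniformly over $\mathcal M$, and Markov's inequality completes the proof. □

**Remarks:**

a. Taking $U$ constant shows that $\sup_P\eta^+(P)=\sup_P\eta(P)=\sup_P\hat\eta(P)$ for every class. The factor two disappears in the worst case over distributions.

b. The proof of Theorem 2 gives coverage of $H(\mathbb P_0)$. Combined with Corollary 3b, this shows that $\hat\eta(\mathbb P)=\hat\eta(\mathbb P_0)$ whenever $\mathbb P$ is absolutely regular and has densities with respect to $P^n$ for all $n$. For such processes, the converse of Theorem A(a) holds.

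## 5 What Can Be Estimated Consistently

A confidence bound must hold for all processes at the same sample size. We now ask only for convergence, process by process. Say that two families of processes can be *separated* if there are events $G_n\in\sigma(X_0,\ldots,X_{n-1})$ whose probabilities tend to 0 under each member of the first family and to 1 under each member of the second.

Let $\mathcal F_*$ be the class of coordinate functions on $[0,1]^{\mathbb N}$. A method that works for every class, using the table of values $f_i(X_t)$, must in particular work for $\mathcal F_*$.

**Theorem 3** *a. For every class and every absolutely regular process, $H_n\to H$ and $\{A_nf_i:i\le n\}\to V$ almost surely.*

*b. Let $\Theta$ be a real function of the profile. Suppose that, for $\mathcal F_*$, some sequence of statistics converges in probability to $\Theta(\mathcal T)$ under every i.i.d. process. Then $\Theta(\mathcal T_0)=\Theta(\mathcal T_1)$ for any two profiles arising in Theorem 1 that have the same $H$ and the same $V$.*

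Thus the holdout diagram and the set of expectations can each be recovered. Nothing more can be learned in general about which expectation belongs to which interval.

The proof of b hides some coordinates among many others. Suppose that for each $j\ge1$ we are given a finite nonempty list of pairs $(\nu,\Lambda)$, with repetitions allowed. The *signal* $\nu$ is the law of a stationary sequence in $[0,1]$. The *decoys* form a finite set $\Lambda$ of such laws. We require that, on the first $j$ terms, $\nu$ be absolutely continuous with respect to the average of the decoys.

Reserve a group of $N_j\ge2$ coordinates for each pair in the $j$th list. These groups form *stage* $j$, which may also contain finitely many further coordinates with fixed laws. Given $\omega\in\{0,1\}^{\mathbb N}$, assign laws to the coordinates at random:

- Each coordinate in a group receives a decoy, chosen uniformly and independently.
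- If $\omega_j=1$, one uniformly chosen coordinate in each group of stage $j$ receives the signal instead.

The coordinates then evolve independently. Let $\mathcal N_0$ be the family of processes that can arise when $\sum\omega_j<\infty$, and let $\mathcal N_1$ be the family that can arise when $\sum\omega_j=\infty$.

**Lemma 4** *If the numbers $N_j$ are large enough, $\mathcal N_0$ and $\mathcal N_1$ cannot be separated.*

**Proof:** Average over the random assignments, and consider the first $j$ observations of one group in stage $j$. The likelihood ratio of $\omega_j=1$ against $\omega_j=0$ is an average of $N_j$ i.i.d. variables with mean one. It tends to one in $L_1$ as $N_j\to\infty$. Choose $N_j$ so that the two laws for the whole stage are within $2^{-j}$ in total variation.

Let $\psi_n(\omega)$ be the probability of $G_n$, averaged over the assignments. If $\omega$ and $\omega'$ agree in their first $J\ge n$ places, then $|\psi_n(\omega)-\psi_n(\omega')|\le2^{-J}$. So $\psi_n$ is continuous.

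If the events $G_n$ separated the families, then by bounded convergence $\psi_n$ would tend to the indicator of $\{\sum\omega_j=\infty\}$. This function is nowhere continuous, which contradicts Lemma B. □

**Proof of Theorem 3:** The convergence of $H_n$ is part of Theorem 1. For $V$, apply Lemma A and a union bound to the starred blocks of Lemma 2. This gives

$$\limsup_n\max_{i\le n}|A_nf_i-Pf_i|\le\epsilon_L\quad\text{a.s.}$$

for every $L$. Since $\{Pf_i:i\le n\}\to V$, part a follows.

For b, we construct families $\mathcal N_0$ and $\mathcal N_1$ of i.i.d. processes with profiles $\mathcal T_0$ and $\mathcal T_0\cup\mathcal T_1$ respectively. Lemma 4 then forces $\Theta(\mathcal T_0)=\Theta(\mathcal T_0\cup\mathcal T_1)$. Exchanging the two profiles gives the result.

Call a triple *proper* if $\ell<u$. If $H$ lies in the diagonal, both profiles equal $\{(v,v,v):v\in V\}$ and there is nothing to prove. Otherwise both contain proper triples. The middle entry of a proper triple lies in the closure of $V\cap(0,1)$, because a function with expectation 0 or 1 is almost surely constant.

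A *$j$-model* of a triple is a finitely supported law on $[0,1]$, with mean in $V$, whose minimum, mean and maximum are within $1/j$ of the three entries. We identify such a law with the i.i.d. sequence it generates.

Let $\tau=(\ell,v,u)\in\mathcal T_1$ be proper. Since $(\ell,u)\in H$, there is $\tau'=(\ell',v',u')\in\mathcal T_0$ with $[\ell,u]\subseteq[\ell',u']$. Choose $w,w'\in V\cap(0,1)$ at distance less than $1/j$ from $v,v'$. These points are interior to

$$I=[\ell-1/j,u+1/j]\cap[0,1]\qquad\text{and}\qquad I'=[\ell'-1/j,u'+1/j]\cap[0,1]$$

respectively, and $I\subseteq I'$. Let $\nu$ be the law on the endpoints of $I$ with mean $w$. Let $\nu'$ be a law with mean $w'$ whose support consists of the endpoints of both intervals. Then $\nu$ and $\nu'$ are $j$-models of $\tau$ and $\tau'$, and $\nu\ll\nu'$.

In stage $j$, list these pairs $(\nu,\{\nu'\})$ as $\tau$ runs over a $1/j$-net of the proper triples of $\mathcal T_1$. As fixed coordinates, include $j$-models of a $1/j$-net of the proper triples of $\mathcal T_0$, and constants forming a $1/j$-net of $V$.

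Repeat each pair and each fixed model so many times that the following event has probability at least $1-2^{-j}$. For every $n\le j$, each fixed model, and each signal if $\omega_j=1$, has a copy that equals its minimum throughout the first segment of length $n$ and its maximum throughout the second.

Let $\mathcal T=\mathcal T_0$ for processes in $\mathcal N_0$, and $\mathcal T=\mathcal T_0\cup\mathcal T_1$ for processes in $\mathcal N_1$. By the Borel–Cantelli lemma, almost surely every $K_n^2$ contains $(v,\ell,u)$ for all $(\ell,v,u)\in\mathcal T$. So the profile contains $\mathcal T$.

Conversely, for all large $j$, each coordinate of stage $j$ is a $j$-model of a triple in $\mathcal T$. It contributes to $K_n^2$ a point within $1/j$ of $\mathcal T^{[2]}$, whatever the value of $n$. The finitely many earlier coordinates obey the law of large numbers and have means in $V$. Hence the profile is exactly $\mathcal T$. □

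**Corollary 4** *Consider the coordinate functions on $\{0,1\}^{\mathbb N}$, with i.i.d. observations having independent coordinates.*

*a. The laws with $\eta=1/2$ cannot be separated from those with $\eta=1$. Hence, for $c<2$, no statistics $U_n$ satisfy $\eta-o_P(1)\le U_n\le c\eta+o_P(1)$ under every such law.*

*b. The laws with $\eta^+=0$ cannot be separated from those with $\eta^+=1$. Nor can the laws under which every empirical risk minimization rule is consistent be separated from those under which $\inf_{\mathcal F}Pf=0$ and some such rule has risk tending to 1.*

**Proof:** In stage $j$, use a Bernoulli signal with mean $1-1/(j+1)$. The decoy is Bernoulli with mean $1/2$ for a, and with mean $1/(j+1)$ for b. Repeat the pair so often that, when $\omega_j=1$, some signal vanishes on the first $j$ observations with probability at least $1-2^{-j}$.

On $\mathcal N_1$ we have $(0,1)\in R$. So $\eta=\eta^+=1$ and $1\in V_*$. On $\mathcal N_0$ there are only finitely many signals. So $\eta=1/2$ in case a, and $\eta^+=0$ in case b. Apply Lemma 4 and Corollary 2. □

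**Remarks:**

a. Every countable class of sets that fails to converge uniformly for some i.i.d. process has a subclass for which these pairs of hypotheses cannot be separated from i.i.d. data. Take the sequence in Theorem B, and transport the laws above by a universally measurable right inverse of $x\mapsto(g_i(x))$.

b. The closing remark of Nobel and Dembo (1990) asserts that the inequalities of Theorem A(c) hold with $\eta^+$ in place of $\eta$. The lower inequality does, but the upper one does not. For independent Bernoulli coordinates with means $1/\log(i+2)$, we have $\eta^+=0$, while $\sup_{\mathcal F}(A_n'f-A_nf)=1$ almost surely. Corollary 4b shows that no other statistic can take over this role.

The factor two persists when uniform convergence holds, at rates arbitrarily close to $n^{-1/2}$. By contrast, the bootstrap is consistent for Donsker classes (Giné and Zinn 1990).

**Proposition 2** *Let $r_n\to0$ with $\sqrt n\,r_n\to\infty$, let $c<2$, and let $U_n$ be statistics of the first $n$ observations. There are an i.i.d. process for which $\mathcal F_*$ is uniformly convergent and a sequence of sample sizes along which $\Delta_n$ has exact order $r_n$ in probability, but $\mathbb P\{\Delta_n\le U_n\le c\Delta_n\}$ does not tend to one.*

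**Proof:** Use the construction of Corollary 4a, with the values in stage $j$ multiplied by $r_{n_j}$. Choose $n_j$ so large that $r_{n_j}\le\min(1,r_{n_{j-1}}/j)$, and that the finitely many earlier coordinates contribute at most $r_{n_j}/j$ to $E\Delta_{n_j}$.

Repeat the pair so often that, with probability at least $1-2^{-j}$, some decoy vanishes on the first $n_j$ observations, and so does some signal if $\omega_j=1$. Choose $N_j$ as in Lemma 4, with $n_j$ observations in place of $j$.

The ranges of the coordinates shrink to zero, so $\eta=0$. Also

$$\Delta_{n_j}/r_{n_j}=(1+\omega_j)/2+o_P(1).$$

Let the $\omega_j$ be independent fair coins. The two conditional laws of the first $n_j$ observations, given $\omega_j$, are within $2^{-j}$. As $c<2$, the averaged probability that $\Delta_{n_j}\le U_{n_j}\le c\Delta_{n_j}$ is at most $1/2+o(1)$. By bounded convergence, this probability cannot tend to one under every process of the construction. □

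## 6 Beyond Absolute Regularity

For absolutely regular processes, $\hat\eta_n$ separates $\eta=0$ from $\eta\ge\gamma$ for any $\gamma>0$, with no knowledge of the mixing rate. This fails for strongly mixing processes, even when the rate is known and exponential. Recall that $\rho(k)$ is the maximal correlation between $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$, and that it bounds the strong mixing coefficient.

**Theorem 4** *Fix $\theta\in(0,1)$ and consider the class $\mathcal F_*$. Among stationary reversible Markov chains with $\rho(k)\le\theta^k$, those with $\eta=0$ cannot be separated from those with $\eta=1$.*

**Proof:** Choose $0<p<1/2$ with $2\sqrt{p(1-p)}\le\theta$. On a finite interval of integers, consider the stationary walk that moves up with probability $p$ and down otherwise. It stays put whenever the move would leave the interval.

This walk is reversible, and its eigenvalues other than 1 have modulus at most $2\sqrt{p(1-p)}$ (Feller 1968, Section XVI.3). Its mean height above the lower endpoint is bounded by a constant depending only on $p$. A countable family of independent walks is again a reversible chain. Its transition operator is their tensor product, which has norm at most $\theta$ on centered functions. So $\rho(k)\le\theta^k$.

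In stage $j$, let the signal be the walk on $\{0,\ldots,j^2\}$, divided by $j^2$. Let the decoys be the walks on the intervals $\{c,\ldots,c+j\}\subseteq\{0,\ldots,j^2\}$, also divided by $j^2$.

Any path formed by the first $j$ terms of the signal lies in one of these intervals. If the path stays put at an endpoint, that interval has the same endpoint. The path therefore has positive probability under a decoy, as Lemma 4 requires. Repeat the pair so often that, when $\omega_j=1$, some signal starts at 1 with probability at least $1-2^{-j}$.

A decoy in stage $j$ has range $1/j$, so $\eta=0$ on $\mathcal N_0$. A signal has expectation $O(j^{-2})$. If it starts at 1, its average over $n$ steps is at least $1-n/j^2$. So on $\mathcal N_1$ we have $\Delta_n=1$ almost surely for every $n$. Lemma 4 completes the proof. □

When only ergodicity is assumed, the obstruction applies to every class.

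**Theorem 5** *For any countable class $\mathcal F$ with values in $[0,1]$, exactly one of the following holds.*

*a. $\eta=0$ for every stationary ergodic process.*

*b. $\eta(P)>0$ for some law $P$. For each such $P$, the ergodic processes with $\eta=0$ cannot be separated from the ergodic processes with marginal $P$ and $\eta\ge\eta(P)$.*

The proof alternates between the two hypotheses, in the manner of Ornstein and Weiss (1990) and Adams and Nobel (1998). Repetition of independent blocks is also used by Arlotto and Steele (2016).

**Proof:** If a fails, Theorem B provides a law with $\eta(P)>0$. Fix any such $P$. Call a stationary process a *coloring* if it is obtained by partitioning the integers at random and giving the parts independent values from $P$.

Given the partition, $A_nf=\sum_{i=1}^nw_if(Z_i)$, where the $Z_i$ are i.i.d. from $P$ and the $w_i\ge0$ sum to one. The expected largest deviation is a symmetric convex function of the weights, so it is least when they are equal. By (1), every coloring satisfies

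$$E\Delta_n\ge\eta(P)\quad\text{for all }n.\tag{7}$$

Given a coloring $\mathbb Q$, draw independent words of length $L$ from it. Repeat each word $r$ times, concatenate the runs, and shift by a uniform amount in $\{0,\ldots,rL-1\}$. The result $\mathbb Q_{L,r}$ is an ergodic coloring.

Let $\mathbb Q_{L,\infty}$ repeat a single random word forever, with a uniform phase. This is a mixture of periodic ergodic processes, each of which has $\eta=0$. On the first $n$ observations,

$$d_{TV}(\mathbb Q_{L,r},\mathbb Q)\le\frac nL,\qquad d_{TV}(\mathbb Q_{L,r},\mathbb Q_{L,\infty})\le\frac n{rL}.\tag{8}$$

The two bounds dominate the probabilities that the observations cross the end of a word and the end of a run.

Suppose that the probabilities of $G_n$ tend to zero under every ergodic process with $\eta=0$. Enumerate a countable algebra of cylinder sets that generates the product $\sigma$-field. Let $\mathbb Q^{(0)}$ be i.i.d. with marginal $P$.

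Given the ergodic coloring $\mathbb Q^{(j-1)}$, choose $t_j$ larger than all earlier $t_i$ and $n_i$. Take it so large that the frequency of each of the first $j$ cylinder sets, computed within the first $t_j$ observations, has variance at most $2^{-j}$. Put $L=2^jt_j$. By bounded convergence, there is $n_j>t_j$ with

$$\mathbb Q^{(j-1)}_{L,\infty}(G_{n_j})\le2^{-j}.$$

Put $r=2^jn_j$ and $\mathbb Q^{(j)}=\mathbb Q^{(j-1)}_{L,r}$.

By (8), the finite-dimensional laws of $\mathbb Q^{(j)}$ converge in total variation. Their limits define a stationary process $\mathbb Q$ with marginal $P$, which satisfies (7). Under $\mathbb Q$, the frequency of each cylinder set in the algebra has variance $O(2^{-j})$ at time $t_j$. Hence $\mathbb Q$ is ergodic, and (1) gives $\eta(\mathbb Q)\ge\eta(P)$.

But (8) also gives $\mathbb Q(G_{n_j})\le3\cdot2^{-j}$. So the events $G_n$ do not separate the two families. □

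Three questions remain open. We do not know whether the density assumption in Theorem 2 can be removed. Theorem 3b concerns the coordinate class, and we have not characterized the particular classes for which $\eta$ can be estimated exactly. Finally, Theorem 4 uses real-valued functions, and we do not know whether it holds for a class of sets.
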